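# Self-Tuning Langevin and Hamiltonian Samplers: Asymptotic Behavior of Dual Averaging via Stopping Time Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based samplers usually tune their step size by the dual averaging rule of Hoffman and Gelman. The gain of this rule is not square summable and the step size is never projected, so existing convergence results do not cover it. We analyze the unmodified algorithms for gains of order $t^{-1/p}$, with any $p>1$, and for potentials growing like $|x|^m$, with any $m>1$. For the Metropolis-adjusted Langevin algorithm we prove a strong law of large numbers. We also prove that its averaged step size converges almost surely to a value with the prescribed acceptance rate. This holds whenever that value is unique and, if $m>2$, for all but countably many prescribed rates. The averaging is necessary. If $m>2$, the raw step size of the Langevin or Hamiltonian sampler almost surely has no positive finite limit, even under the Robbins–Monro conditions. If $m<2$ and the tails are regular and convex, the raw step size of the Hamiltonian sampler converges for all but countably many prescribed rates.

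## 1 Introduction

The Metropolis-adjusted Langevin algorithm (MALA) and Hamiltonian Monte Carlo (HMC) are standard tools in Bayesian computation. Both are sensitive to their step size, which is therefore tuned during the run so that the acceptance rate approaches a prescribed value $\delta$. The usual tuner is the dual averaging rule of Hoffman and Gelman (2014), which is used in Stan and PyMC. It produces a *raw* step size that drives the sampler, and an *averaged* step size that is kept when tuning ends.

The rule comes from convex optimization (Nesterov, 2009), but the guarantees available there do not transfer. The gain is of order $t^{-1/2}$, the noise is a Markov chain controlled by the step size, and nothing confines the step size to a compact set. To our knowledge, it has remained open whether either step size converges, and whether the self-tuning chain samples from the correct distribution. For MALA without safeguards, these questions appear to be open even for square summable gains.

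**Related Works.** Atchadé (2006) proved ergodicity of an adaptive MALA whose drift is truncated and whose parameters are projected onto a compact set; see also Marshall and Roberts (2012). General results on adaptive Markov chains require some form of simultaneous ergodicity or stability (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Atchadé and Fort, 2010; Laitinen and Vihola, 2024; Chotard, 2026). Projections have been removed for random-walk proposals (Saksman and Vihola, 2010; Vihola, 2011; Andrieu et al., 2015), using drift conditions for the kernels with a fixed parameter.

Gradient-based proposals raise a further difficulty. If the tails are lighter than Gaussian, then for every fixed step size the acceptance probability tends to zero at infinity, and geometric ergodicity fails (Roberts and Tweedie, 1996; Livingstone et al., 2019).

Our starting point is the stopping time method of Jin et al. (2025) for stochastic gradient descent. They replace square summability by two arguments. First, a band of levels on which the drift is negative is up-crossed only finitely often. Second, bands can be stacked into a ladder, each rung of which contributes a power of the gain. We use both ideas, although none of their lemmas applies to Markov noise directly.

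**Our Contributions.**

**1.** We prove a strong law of large numbers for self-tuning MALA without truncation, projection or square summability (Theorem 3.1). We also prove convergence of its averaged step size (Theorem 3.3). Both results include targets for which no fixed step size is geometrically ergodic.

**2.** We show that the raw step size of MALA and HMC fails to converge for tails lighter than Gaussian (Theorem 3.2). Here the ladder gives a lower bound: a descent of depth $y$ has probability at least the gain raised to any power above $1+2y$.

**3.** We prove convergence of the raw step size in the HMC algorithm of Hoffman and Gelman for a class of tails heavier than Gaussian (Theorem 3.4).

## 2 Preliminaries

**Problem Formulation:** The target is a density $\pi\propto e^{-U}$ on $\mathbb R^d$. Adding a constant, we take $U\ge1$. The logarithm of the step size is denoted by $s$. The number $L(s)\ge 1$ of leapfrog steps is a measurable, locally bounded function.

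> **Algorithm 1** (self-tuning sampler)
>
> **Require:** $X_1\in\mathbb R^d$, $s_1=\bar s_1\in\mathbb R$, $\mu\in\mathbb R$, $\delta\in(0,1)$. For $t=1,2,\dots$:
>
> 1. Put $\epsilon=e^{s_t}$ and $L=L(s_t)$. Independently draw $W_t\sim N(0,I)$ and $E_t\sim\mathrm{Exp}(1)$.
> 2. From $(x_0,w_0)=(X_t,W_t)$, compute for $0\le j<L$
> $$x_{j+1}=x_j+\epsilon w_j-\tfrac{\epsilon^2}2\nabla U(x_j),\qquad w_{j+1}=w_j-\tfrac\epsilon2\big(\nabla U(x_j)+\nabla U(x_{j+1})\big).$$
> 3. Put $H_j=U(x_j)+|w_j|^2/2$, $\Delta=H_L-H_0$ and $\alpha_t=\min\{1,e^{-\Delta}\}$. Set $X_{t+1}=x_L$ if $\Delta\le E_t$, and $X_{t+1}=X_t$ otherwise.
> 4. Update
> $$s_{t+1}=s_t+g_t(\alpha_t-\delta)-r_t(s_t-\mu),\qquad \bar s_{t+1}=(1-t^{-\kappa})\bar s_t+t^{-\kappa}s_{t+1}.$$

MALA is the case $L\equiv1$. The HMC algorithm of Hoffman and Gelman uses $L(s)=\max\{1,\operatorname{round}(\lambda e^{-s})\}$, with $\lambda>0$.

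Let $\mathscr F_t$ be generated by the draws before iteration $t$. Let $P_s$ be the $\pi$-reversible kernel with $s$ fixed, and let $A(x,s)$ be its acceptance probability at $x$. We write
$$A_t=A(X_t,s_t)=\mathbb E[\alpha_t\mid\mathscr F_t],\qquad a(s)=\int A(x,s)\,\pi(x)\,dx .$$
The acceptance rule gives
$$U(X_{t+1})\le U(X_t)+\zeta_t,\qquad \zeta_t:=|W_t|^2/2+E_t. \tag{1}$$
Expanding the kinetic energies gives
$$\Delta=\sum_{j<L}\Big[U(x_{j+1})-U(x_j)-\tfrac12\langle x_{j+1}-x_j,\nabla U(x_j)+\nabla U(x_{j+1})\rangle\Big]+\frac{\epsilon^2}8\big(|\nabla U(x_L)|^2-|\nabla U(x_0)|^2\big). \tag{2}$$

### 2.1 Gain Conditions

**Setting 1.** For some $p>1$, the gains satisfy $g_t\asymp t^{-1/p}$, and $1/p<\kappa\le1$. For large $t$, the sequence $g_t$ is nonincreasing and $0\le r_t\le C/t$.

Dual averaging sets $s_{t+1}=\mu+g_t\sum_{i\le t}(\alpha_i-\delta)$, with default $\kappa=3/4$. It has the form above with $r_1=1$ and the choices in Table 1.

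| Tuner | $g_t$ | $r_t$ | Square summable | Setting 1 |
|---|---|---|---|---|
| Robbins–Monro | $t^{-1/p}$, $1<p<2$ | $0$ | yes | yes |
| Slower gains | $t^{-1/p}$, $p\ge2$ | $0$ | no | yes |
| Dual averaging | $\sqrt t/(\gamma(t+t_0))$ | $1-g_t/g_{t-1}$ | no | yes, $p=2$ |

*Table 1: Comparison of gain conditions.*

## 3 Assumptions and Results

### 3.1 Assumptions

**Assumption 3.1 (growth).** The potential is $C^2$, and there are $m>1$ and $c,C>0$ such that, for all large $|x|$,
$$\langle x,\nabla U(x)\rangle\ge c|x|^m,\qquad \|\nabla^2U(x)\|\le C|x|^{m-2}.$$

It follows that $U\asymp|x|^m$ and $|\nabla U|\asymp|x|^{m-1}$ at infinity. Convexity is not required. Examples with $m=2$ include Gaussian mixtures with a common covariance and logistic regression with a Gaussian prior. Lattice $\phi^4$ models have $m=4$.

The next two assumptions are used only where they are named.

**Assumption 3.2 (generic rate).** The function $a$ has no local minimum with value $\delta$.

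This excludes at most countably many $\delta$, because every local minimum value is the infimum of $a$ over an interval with rational endpoints. It plays the role that Sard's theorem plays in Jin et al. (2025).

**Assumption 3.3 (regular convex tails).** The potential is $C^3$, and for all large $|x|$ we have $\nabla^2U(x)\succeq c|x|^{m-2}I$ and $\|\nabla^3U(x)\|\le C|x|^{m-3}$.

| | Atchadé (2006) | Vihola (2011) | Theorem 3.1 |
|---|---|---|---|
| Proposal | truncated Langevin | random walk | Langevin |
| Step size projected | yes | no | no |
| Square summable gains | required | required | not required |
| Geometrically ergodic kernels | yes | yes | not required |

*Table 2: Comparison with the closest earlier results.*

### 3.2 Main Theorems

We first prove the law of large numbers and then study the step size. Setting 1 and Assumption 3.1 are in force throughout.

For a large integer $N$, put $\ell=\log N$ and $T=N^{1/p}$, so that $g_t\asymp1/T$ on $[N/4,2N]$. We use the following conventions.

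- *Eventually* means almost surely for all sufficiently large $N$. Constants $c,C$ are deterministic and independent of $N$.
- A *window* is a set $J$ of consecutive integers in $[N/2,N]$. It is *long* if $|J|\ge T\ell^5$. The empirical measure of $(X_t,s_t)_{t\in J}$ is $\Gamma_J$.
- We put $\nu=\frac34(1-\frac1m)$, $\theta=\nu/6$ and $u(s)=\max\{u_0,e^{-s/\nu}\}$, where $u_0$ is fixed in Lemma 3.2. A time $t$ is *regular* if $U(X_t)\le u(s_t)$.

For MALA, $A$ is positive and continuous. By Lemma A.2, $a(s)\to1$ as $s\to-\infty$ and $a(s)\to0$ as $s\to\infty$. Hence $Z=\{s:a(s)=\delta\}$ is compact and nonempty. We write $s^-=\min Z$ and $s^+=\max Z$.

### 3.3 Convergence of the Ergodic Averages

**Theorem 3.1.** *For MALA, $\limsup_t s_t\le s^+$ almost surely. Moreover, for every bounded measurable $f$,*
$$\frac1N\sum_{t\le N}f(X_t)\longrightarrow\pi(f)\quad\text{a.s.}$$

The main difficulty is that the chain can enter regions where almost every proposal is rejected. It stays there until the tuner has lowered the step size, and we must show that these episodes occupy a negligible fraction of time.

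*Proof.* The proofs of the lemmas are in Appendix B.

**Phase I (a priori bounds).** The tuner forces the acceptance rate over long intervals to be close to $\delta$. On the other hand, few proposals can be accepted in the tails.

**Lemma 3.1.** *Eventually, $U(X_t)\le CN$ and $|s_t|\le C\ell$ for $t\le N+1$. Also, for every interval $J\subset[N/4,N]$ and every $1$-Lipschitz $\phi:\mathbb R\to[0,1]$,*
$$\Big|\sum_{t\in J}\phi(s_t)(\alpha_t-\delta)\Big|\le C\big(T\ell+|J|/T\big). \tag{3}$$

**Lemma 3.2.** *There are a constant $C_1$ and an integer $u_0>\min U$, with $C_1u_0^{-\theta}\le\delta/8$, such that the following hold.*

*(a) Eventually, every window without a regular time has length at most $CT\ell$.*

*(b) For each integer $v\ge1$, eventually every window satisfies*
$$\sum_{t\in J}A_t\,\mathbf 1\big\{U(X_t)>\max(v,e^{-s_t/\nu})\big\}\le C_1v^{-\theta}|J|+T^{1-\theta/2}. \tag{4}$$

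**Phase II (up-crossings).** The next lemma uses the occupation measure argument for controlled Markov noise (Borkar, 2006). It does not presuppose tightness.

**Lemma 3.3.** *Almost surely, the following holds for every sequence of windows with $N\to\infty$ and $\liminf|J|/T>0$. If $\Gamma_J$ converges vaguely, its limit is $\pi\otimes\rho$ for a sub-probability measure $\rho$. If, in addition, $s_t$ is uniformly bounded below on these windows, then $|J|^{-1}\sum_J\alpha_t\to\int a\,d\rho$.*

We deduce the following statement.

(U) *Let $I$ be a closed interval that is bounded below, with $\sup_Ia<\delta$. Then $s_t\notin I$ infinitely often, and every nondegenerate subinterval of $I$ is up-crossed only finitely often.*

Put $c_I=(\delta-\sup_Ia)/2$ and fix $\eta>0$. Eventually, every window of length at least $\eta T$ on which $s_t\in I$ satisfies
$$\sum_J(\alpha_t-\delta)\le-c_I|J|. \tag{5}$$
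Otherwise a vaguely convergent subsequence would contradict Lemma 3.3. By (3) and (5), a stay in $I$ that ends at time $N$ has length at most $CT\ell$. This proves the first assertion.

On every initial segment of such a stay, $\sum(\alpha_t-\delta)\le\eta T$. Since $g_t$ is nonincreasing, summation by parts gives $\sum g_t(\alpha_t-\delta)\le C\eta$. The terms containing $r_t$ contribute $O(T\ell^2/N)=o(1)$. Thus $s_t$ rises by at most $C\eta+o(1)$ during the stay. As $\eta$ is arbitrary and $s_{t+1}-s_t\to0$, (U) follows.

Taking $I=[b,\infty)$ with $b>s^+$ gives $\limsup s_t\le s^+$.

**Phase III (tightness).** After a regular time, the chain rarely visits high levels during a period only slightly shorter than $T$.

**Lemma 3.4.** *There is $B\ge1$ such that the following holds for large $N$, with $n=\lfloor T\ell^{-B}\rfloor$. If $t\in[N/2,N]$ is regular, $-\ell^2\le s_t\le s^++1$ and $v\ge4u(s_t)$, then*
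$$\mathbb E\big[\#\{t\le j<t+2n:U(X_j)\ge v\}\mid\mathscr F_t\big]\le Cne^{-v/8}+N^{-1}.$$

Cut $[N/2,N]$ into blocks of length $n$. Call block $i$ *good* if it contains a regular time with $-\ell^2\le s_t\le s^++1$, and let the stopping time $\sigma_i$ be the first such time. Eventually the restriction on $s_t$ is automatic, and $s_t$ varies by $o(1)$ over two consecutive blocks.

If block $i$ is good, let $\xi_i(v)$ be the fraction of times in block $i+1$ at which $U(X_t)\ge\max\{v,4u(s_{\sigma_i})\}$. Otherwise put $\xi_i(v)=0$. Apply Lemma 3.4, and then Lemma A.1 to even and odd $i$ separately. Eventually, summing over the blocks that meet a long window $J$,
$$\sum_i\xi_i(v)\le C\big(e^{-v/8}|J|/n+\ell^2\big). \tag{6}$$
This holds simultaneously for $v=v_N:=\ell^{1/9}$ and for $v=e^{k/\nu}$ with integers $1\le k\le\ell^2$.

We claim that, eventually, $\xi_i(v_N)\ge1/2$ whenever block $i$ is good and block $i+1$ is not.

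- Suppose $4u(s_{\sigma_i})\ge v_N$. By Lemma A.2(a), $A_t\ge1/2$ at each time of block $i+1$ with $U(X_t)<4u(s_{\sigma_i})$. That block has no regular time, so (4) with $v=u_0$ gives $\sum A_t\le n/4$. Hence there are at most $n/2$ such times.
- Suppose $4u(s_{\sigma_i})<v_N$. At each time of block $i+1$ with $U(X_t)<v_N$, Lemma A.2(d) gives probability at least $e^{-\sqrt\ell}$ of moving to $\{U\le u_0\}$. No time in that block has $U\le u_0$. By Lemma A.1, there are at most $e^{\sqrt\ell}(1+\ell\sqrt n)\le n/2$ such times.

By the claim, (6) bounds the number of runs of blocks that are not good. Each run lasts at most $CT\ell$ steps, by Lemma 3.2(a). Their total length in $J$ is therefore at most
$$CT\ell\big(e^{-v_N/8}|J|/n+\ell^2\big)\le C|J|\ell^{-2}.$$
Using (6) again with $v=e^{k/\nu}$, we obtain
$$\Gamma_J\big\{U\ge\max(e^{k/\nu},5u(s))\big\}\le C(e^{-k}+\ell^{-2}). \tag{7}$$

Choose a $1$-Lipschitz $\phi$ with $\mathbf 1_{s\le-k-1}\le\phi\le\mathbf 1_{s\le-k}$. If $k$ exceeds a constant $k_0$, then $A\ge(1+\delta)/2$ at all states with $s\le-k$ outside the set in (7), by Lemma A.2(a). Thus (3) and Lemma A.1 give
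$$C\ell^{-2}\ge\Gamma_J\big(\phi\,(A-\delta)\big)\ge\tfrac{1-\delta}2\,\Gamma_J(\phi)-C(e^{-k}+\ell^{-2}).$$
Together with (7), this shows that eventually, for all long windows and $k_0\le k\le\ell^2$,
$$\Gamma_J\big\{s\le-k-1\ \text{ or }\ U\ge5e^{(k+1)/\nu}\big\}\le C(e^{-k}+\ell^{-2}). \tag{8}$$
Recall that $-C\ell\le s_t\le s^++1$. Hence the measures $\Gamma_J$ of long windows are asymptotically tight. Summing (8) over $k\le C\ell$ shows that $s$ is also asymptotically uniformly integrable under them.

**Phase IV (conclusion).** By tightness and Lemma 3.3, $\Gamma_J(f)\to\pi(f)$ along long windows when $f$ is bounded and continuous.

For measurable $f$ with $|f|\le1$, choose continuous $f_j$ with $|f_j|\le1$ and $\pi(|f-f_j|)\to0$. Put $F=|f-f_j|$. Lemma A.1, applied to $F(X_{t+1})/2$, gives
$$\Gamma_J(AF)=\Gamma_J\Big(\int K_s(x,y)F(y)\,dy\Big)+o(1),$$
where $K_s$ is the density of accepted moves. For compact $\mathcal C,\mathcal C'\subset\mathbb R^d\times\mathbb R$, Lemma A.2(c) now yields
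$$\Gamma_J(F)\le2\Gamma_J(\mathcal C^c)+\frac{C_{\mathcal C'}\pi(F)+2\Gamma_J(\mathcal C'^c)}{\min_{\mathcal C}A}+o(1).$$
Choosing $\mathcal C$, then $\mathcal C'$, then $j$ makes the right side arbitrarily small. Thus averages of $f$ over $(N/2,N]$ converge to $\pi(f)$, and dyadic decomposition completes the proof. ∎

### 3.4 Asymptotic Behavior of the Step Size

#### 3.4.1 Oscillation of the Raw Step Size

**Theorem 3.2.** *Let $m>2$, and let $L(s)$ be arbitrary. Almost surely, either $(s_t)$ is unbounded or*
$$\limsup_t s_t-\liminf_t s_t\ge\frac{p-1}2 .$$
*For MALA this inequality holds almost surely.*

Under dual averaging, the raw step size of MALA therefore keeps oscillating by a factor of at least $\sqrt e$. The theorem also covers $1<p<2$, where the Robbins–Monro conditions hold. Its proof rests on the following ladder estimate.

**Lemma 3.5.** *Let $m>2$, let $\mathcal C\subset\mathbb R^d\times\mathbb R$ be compact, and let $y>0$ and $q>1+2y$. Almost surely on the event*
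$$\sum_tg_t^q\,\mathbf 1_{\mathcal C}(X_t,s_t)=\infty,$$
*there are infinitely many $t$ such that $(X_t,s_t)\in\mathcal C$ and $s_{t'}\le s_t-y$ for some $t'>t$.*

*Proof of Theorem 3.2.* Fix an integer $R$ and work on $\{\sup_t|s_t|\le R\}$. Dividing the update by $g_t$ and summing by parts gives $\sum_{t\le N}(\alpha_t-\delta)=O(T)$. Hence $N^{-1}\sum_{t\le N}A_t\to\delta$.

By Lemma A.4(a), $A\le\delta/2$ outside a compact subset $\mathcal C$ of $\mathbb R^d\times[-R,R]$. The visits to $\mathcal C$ therefore have positive lower density, and the series in Lemma 3.5 diverges for $q=p$. So every $y<(p-1)/2$ is admissible, which proves the first assertion.

For MALA, $\limsup s_t$ is finite by Theorem 3.1 and (8). The inequality therefore also holds when $(s_t)$ is unbounded. ∎

#### 3.4.2 Almost Sure Convergence of the Averaged Step Size

**Theorem 3.3.** *For MALA, the following hold almost surely.*

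*(a) $\operatorname{dist}(\bar s_t,[s^-,s^+])\to0$. In particular, if $a(s)=\delta$ has a unique solution, then $\bar s_t$ converges to it.*

*(b) If $m>2$ and Assumption 3.2 holds, then $\bar s_t\to s_\infty:=\limsup_ts_t$, and $a(s_\infty)=\delta$.*

*Proof.* Consider windows with $|J|\ge N^\kappa/4$. They are long because $\kappa>1/p$. By Phase III and Lemma 3.3, every limit point of $\Gamma_J$ is $\pi\otimes\rho$ with $\rho$ a probability measure. By (3) and Lemma A.1, $\int\phi\,(a-\delta)\,d\rho=0$ for every $\phi$ in a countable determining family. Thus $\rho$ is supported on $Z$.

In case (b), put $\underline s=\liminf s_t$, so that $\underline s<s_\infty$ by Theorem 3.2. Every compact subinterval of $(\underline s,s_\infty)$ is up-crossed infinitely often. Statement (U) gives $a\ge\delta$ on $(\underline s,s_\infty)$, and Assumption 3.2 makes this inequality strict. Hence $\rho$ is supported on $\{\underline s,s_\infty\}$.

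Suppose that $\underline s$ is finite and $\rho(\{\underline s\})>0$. Choose rational numbers with $y>0$, $1+2y<q<p\kappa$ and $b<\underline s<b'<\underline s+y$. Infinitely many windows contain at least a fixed multiple of $N^\kappa$ visits to $\mathcal C=\{U\le u_0\}\times[b,b']$. The series in Lemma 3.5 then diverges. Consequently $s_t\le b'-y<\underline s$ infinitely often, a contradiction. So $\rho$ is the point mass at $s_\infty$, and $s_\infty\in Z$.

Let $S=[s^-,s^+]$ in case (a), and $S=\{s_\infty\}$ in case (b). Uniform integrability gives $\Gamma_J(\operatorname{dist}(s,S))\to0$. With $t'=t+\lceil t^\kappa/2\rceil$, convexity of the distance yields
$$\operatorname{dist}(\bar s_{t'},S)\le e^{-1/4}\operatorname{dist}(\bar s_t,S)+t^{-\kappa}\sum_{t<j\le t'}\operatorname{dist}(s_j,S).$$
The last term tends to zero. At times between $t$ and $t'$, the same bound holds with $e^{-1/4}$ replaced by $1$. Hence $\operatorname{dist}(\bar s_t,S)\to0$. ∎

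#### 3.4.3 Almost Sure Convergence for Hamiltonian Monte Carlo

**Theorem 3.4.** *Let $L(s)=\max\{1,\operatorname{round}(\lambda e^{-s})\}$ with $\lambda>0$. Suppose that $1<m<2$ and that Assumptions 3.2 and 3.3 hold. Then $s_t$ and $\bar s_t$ converge almost surely to a finite limit $s_\infty$. On the event that $L$ is continuous at $s_\infty$, we have $a(s_\infty)=\delta$, and the empirical distribution of $X_1,\dots,X_N$ converges weakly to $\pi$.*

*Proof.* **Phase I (trajectory estimates).** The sign computation and the irreducibility argument below follow Durmus et al. (2020).

Fix $b\in\mathbb R$ and let $s\le b$. The integration time $\tau=\epsilon L$ is bounded above and away from zero. Put $G=|\nabla U(x_0)|$. The Hessian is bounded, so the discrete Gronwall inequality and (2) give
$$|x_j-x_0|+\epsilon^{-1}|x_{j+1}-x_j|\le C(|w_0|+G),\qquad|\Delta|\le C\epsilon(|w_0|+G)^2. \tag{9}$$

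Let $|x_0|\to\infty$ with $|w_0|\le\sqrt G$. Since $G=o(|x_0|)$, we have $\nabla U(x_j)=\nabla U(x_0)+o(G)$. It follows that $x_L-x_0=-\frac{\tau^2}2\nabla U(x_0)+o(G)$. Hence $U(x_L)\le U(x_0)-cG^2$. By (2) and Assumption 3.3,
$$\Delta\le CL(\epsilon G)^3|x_0|^{m-3}-c\epsilon^2G^2|x_0|^{m-2}<0 .$$
Thus $A(x,s)\to1$ as $|x|\to\infty$, uniformly in $s\le b$. Moreover, the inequality in Lemma A.2(b) holds for all $(x,s)$, because $L=1$ when $s$ is large.

For fixed $s$, the map $w_0\mapsto x_L$ is onto. Indeed, the action
$$\sum_{j<L}\tfrac12|x_{j+1}-x_j|^2-\epsilon^2\sum_{0<j<L}U(x_j) \tag{10}$$
is coercive in the interior points, and its critical points are leapfrog orbits. The map is also $C^1$, so it sends null sets to null sets. Therefore $P_s$ is Lebesgue-irreducible.

**Phase II (crossings).** Lemma 3.1 remains valid, with (9) replacing Lemma A.2(a). Lemma 3.2 remains valid with $e^{-s/\nu}$ replaced by $0$; the count of regular times in its proof is then zero. Lemma 3.3 remains valid for windows on which $s_t$ stays in a closed interval where $L$ is constant. In particular, (U) bounds $\limsup s_t$ by a deterministic constant.

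Since $A\ge1/2$ in the tails, (4) now makes $X_t$ asymptotically tight on all windows with $|J|\ge\eta T$. Let $I$ be a compact interval on which $L$ is constant and $a\ne\delta$. For windows on which $s_t\in I$, the measure $\rho$ has mass one. Thus (5) holds on $I$ if $a<\delta$, and the opposite estimate holds if $a>\delta$. By tightness and (9), the opposite estimate also holds on $(-\infty,b']$ for sufficiently negative $b'$.

The proof of (U), with signs reversed where necessary, shows that $s_t$ is bounded and crosses every such $I$ only finitely often. By Assumption 3.2, every open interval contains such an $I$. Hence $s_t$ converges, and so does $\bar s_t$. The remaining assertions follow from Lemma 3.3, tightness and (3). ∎

## 4 Overall Conclusions

Counting level crossings allows step-size tuning to be analyzed without projections or square summable gains. Self-tuning MALA samples correctly for every growth exponent $m>1$. For light tails its raw step size oscillates forever, and the averaging step of Hoffman and Gelman restores convergence.

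We have not proved convergence of the averaged step size for HMC when $m\ge2$. The No-U-Turn sampler and mass matrix adaptation are also outside our results. Whether the oscillation in Theorem 3.2 is exactly $(p-1)/2$ remains open.

## Appendix A. Supporting Lemmas

**Lemma A.1.** *Let $\xi_i\in[0,1]$ be $\mathscr G_{i+1}$-measurable for some filtration, and put $\hat\xi_i=\mathbb E[\xi_i\mid\mathscr G_i]$. For large $N$, with probability at least $1-N^{-3}$, all intervals $J\subset[1,2N]$ and all $t\le2N$ satisfy*
$$\Big|\sum_J(\xi_i-\hat\xi_i)\Big|\le\ell\sqrt{|J|},\qquad\sum_J\xi_i\le2\sum_J\hat\xi_i+\ell^2,$$
$$|W_t|\le\ell,\qquad\zeta_t\le2\ell^2,\qquad\sum_J\zeta_i\le C|J|+\ell^2 .$$
*These bounds hold eventually, even if up to $N$ sequences $\xi$ are used for each $N$.*

For MALA, let $q_s(x,y)$ be the proposal density, and put
$$K_s(x,y)=\min\{q_s(x,y),\ \pi(y)q_s(y,x)/\pi(x)\}.$$

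**Lemma A.2.** *For MALA the following hold.*

*(a) As $s\to-\infty$, $\Delta\to0$ uniformly over $U(x_0)\le8e^{-s/\nu}$ and $|w_0|\le e^{-s/6}$. If also $U(x_0)\ge e^{-s/\nu}$ and $s$ is sufficiently negative, then $U(x_1)<U(x_0)$.*

*(b) If $U(x)\ge e^{-s/\nu}$, then $A(x,s)\le P_s\big(x,\{U\le U(x)-U(x)^\theta\}\big)+CU(x)^{-\theta}$.*

*(c) $K_s(x,y)\le Ce^{-ds+U(x)}\pi(y)$.*

*(d) If $U(x),U(y)\le v$ and $-\nu\log v\le s,s'\le s^++2$, then*
$$|\log K_s(x,y)|\le Cv^4,\qquad|\log K_s(x,y)-\log K_{s'}(x,y)|\le Cv^4|s-s'|.$$

The next lemma bounds the sensitivity of a resolvent without any mixing estimate. It is similar in spirit to the logarithmic bounds for electrical flows of Schild et al. (2018).

**Lemma A.3.** *Let $D\subset\mathbb R^d$ be compact with positive volume, and let $\beta>0$. Let $\pi,f$ be positive and continuous on $D$. Let $K^0,K^1$ be positive and continuous on $D^2$, with $\pi(x)K^i(x,y)$ symmetric. Define*
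$$\mathcal L^iF(x)=\int_DK^i(x,y)(F(y)-F(x))\,dy,\qquad h^i=(\beta-\mathcal L^i)^{-1}f.$$
*Suppose $|\log\pi|,|\log f|,|\log K^i|\le M$ with $M\ge1$, and $|\log(K^1/K^0)|\le\eta$. Then $|\log(h^1/h^0)|\le15M\eta$.*

**Lemma A.4.** *Let $m>2$, let $L(s)$ be arbitrary, and put $\Psi(x,s)=e^{2s}|\nabla U(x)|^2/8$. As $\psi\to\infty$, the following hold uniformly for $s$ in a compact set.*

*(a) If $\Psi(x,s)\ge\psi$, then $A(x,s)\le e^{-(1-o(1))\psi}$.*

*(b) If $\Psi(x,s)\le\psi$, an accepted move to $\{y:|\Psi(y,s)-\psi|\le1\}$ has probability at least $e^{-(1+o(1))\psi}$.*

## Appendix B. Proofs of Lemmas

### B.1 The Proof of Lemma A.1

The first bound is the Azuma–Hoeffding inequality. The second follows from $\mathbb E[e^{\xi_i}\mid\mathscr G_i]\le e^{2\hat\xi_i}$ and Markov's inequality. The others follow from $\mathbb Ee^{\zeta_t/2}<\infty$ and independence. Each individual bound fails with probability at most $Ce^{-c\ell^2}$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

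### B.2 The Proof of Lemma A.2

(a) Put $u=\epsilon^{-1/\nu}$. Then $|\nabla U(x_0)|\le Cu^{1-1/m}=C\epsilon^{-4/3}$, so $|x_1-x_0|\le C\epsilon^{2/3}$. On the segment $[x_0,x_1]$, the Hessian is bounded by
$$M=C\max\{1,u^{1-2/m}\}=o(\epsilon^{-4/3}).$$
By (2), $|\Delta|\le CM\epsilon^{4/3}\to0$. If $U(x_0)\ge u$, then $z:=\epsilon|\nabla U(x_0)|\ge c\epsilon^{-1/3}$. Taylor's formula gives $U(x_1)-U(x_0)\le-z^2/2+z\epsilon^{-1/6}+o(1)<0$.

(b) We may assume that $v=U(x)$ is large. By Assumption 3.1, for each unit vector $e$ we have $\langle e,\nabla U(y)\rangle\ge c|y|^{m-1}$ when $y$ is large and lies in a circular cone of fixed small aperture around $e$.

The shell $\{|U-v|\le v^\theta\}$ is covered by a fixed number of such cones, each truncated to $\langle y,e\rangle\ge cv^{1/m}$. Within each of these convex sets, a line parallel to $e$ meets the shell in length at most $Cv^{\theta-4\nu/3}$. The proposal has covariance $\epsilon^2I$, with $\epsilon\ge v^{-\nu}$. It therefore lies in the shell with probability at most $Cv^{\theta-\nu/3}=Cv^{-\theta}$. By (1), an accepted move above the shell also has probability at most $Cv^{-\theta}$.

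(c) Use $q_s\le C\epsilon^{-d}$ in the second term of the minimum defining $K_s$.

(d) We have
$$\log q_s(x,y)=\text{const}-ds-\tfrac12\big|(y-x)/\epsilon+\tfrac\epsilon2\nabla U(x)\big|^2 .$$
Here $1/v\le\epsilon\le C$, and the points and their gradients have norm at most $Cv$. This expression and its $s$-derivative are thus $O(v^4)$. The same holds for the logarithm of the other term in the minimum. ∎

### B.3 The Proof of Lemma A.3

Interpolate by $K=(K^0)^{1-r}(K^1)^r$, and denote $r$-derivatives by dots. Then $|\dot K|\le\eta K$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(D,\pi)$. The operator $R=(\beta-\mathcal L)^{-1}$ is self-adjoint, preserves positivity, and satisfies $\beta R1=1$. Put $h=Rf$.

Fix $x\in D$ and define
$$b=\beta+\int_DK(x,y)\,dy,\qquad\phi(y)=K(x,y)/\pi(y),\qquad\psi=R\phi .$$
Evaluating $(\beta-\mathcal L)RF=F$ at $x$ gives
$$b\,RF(x)=F(x)+\langle\psi,F\rangle. \tag{11}$$
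In particular, $S:=\langle\psi,f\rangle=\langle\phi,h\rangle\le b\,h(x)$.

Since $\dot h=R\dot{\mathcal L}h$, we may apply (11) with $F=\dot{\mathcal L}h$. We have $|\dot{\mathcal L}h(x)|\le\eta(S+b\,h(x))$, so
$$b\,|\dot h(x)|\le2\eta b\,h(x)+\eta Q,\qquad Q:=\frac12\iint\pi K\,|\psi-\psi'|\,|h-h'|. \tag{12}$$
Primes denote values at the second integration variable.

Put $z=\log(h/\psi)$. We claim that
$$|(\psi-\psi')(h-h')|\le(\psi-\psi')(h-h')+2(h\psi'-h'\psi)(z-z'). \tag{13}$$
The last term is always nonnegative. By symmetry, it suffices to consider the case where $\sigma=h'/h$ and $\tau=\psi/\psi'$ are both below $1$. In that case (13) follows from
$$(1-\sigma)(1-\tau)\le(1-\sigma\tau)^2\le(1-\sigma\tau)\log\frac1{\sigma\tau}.$$

Integrate (13), and use $\mathcal Lh=\beta h-f$ and $\mathcal L\psi=\beta\psi-\phi$. This gives
$$Q\le\langle\psi,-\mathcal Lh\rangle+2\langle h\mathcal L\psi-\psi\mathcal Lh,z\rangle\le S+2\langle\psi f-\phi h,z\rangle\le S(1+4\sup|z|).$$
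The functions $\beta h$ and $\beta\psi$ lie between the extreme values of $f$ and $\phi$, respectively. Hence $|z|\le3M$. Substituting into (12) gives $|\dot h|\le(3+12M)\eta h$, and we integrate over $r\in[0,1]$. ∎

### B.4 The Proof of Lemma A.4

Interior points of a leapfrog orbit satisfy $x_{j+1}-2x_j+x_{j-1}=-\epsilon^2\nabla U(x_j)$. If $|x_j|$ is maximal at an interior point, then $\epsilon^2|\nabla U(x_j)|\le4|x_j|$. As $m>2$, this forces $|x_j|\le C$. Thus every $|x_j|$ is at most $\varrho:=\max\{|x_0|,|x_L|,C\}$.

The momenta at the two ends are
$$w_0=\frac{x_1-x_0}\epsilon+\frac\epsilon2\nabla U(x_0),\qquad w_L=\frac{x_L-x_{L-1}}\epsilon-\frac\epsilon2\nabla U(x_L).$$
Consequently $H_0=\Psi(x_0,s)+O(\varrho^m)$ and $H_L=\Psi(x_L,s)+O(\varrho^m)$. Since $2m-2>m$,
$$\max\{H_0,H_L\}=(1+o(1))\max\{\Psi(x_0,s),\Psi(x_L,s)\}\quad\text{as }\varrho\to\infty. \tag{14}$$
Accepted momenta have density a constant times $e^{U(x_0)-\max\{H_0,H_L\}}$. Part (a) follows from (14), the bound $H_0\ge|w_0|^2/2$, and $U(x_0)=o(\Psi(x_0,s))$.

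For (b), choose $y$ with $\Psi(y,s)=\psi$. With endpoints $x$ and $y$, the action (10) has a maximizer because $m>2$. This is a leapfrog orbit from $x$ to $y$. Within distance one of the orbit, the gradient and Hessian are bounded by a power of $\psi$. So, for a suitable $C$, changing $w_0$ by at most $\psi^{-C}$ changes $\Psi(x_L,s)$ by at most one. Integrating over this ball and using (14) proves (b). ∎

### B.5 The Proof of Lemma 3.1

The bound on $U$ follows from (1) and Lemma A.1. Let $C'$ be large. If $s_t\le-C'\ell$, then $\alpha_t\ge\delta$ by Lemma A.2(a).

If $s_t\ge C'\ell$, the proposal lies in $\{U\le N^2\}$ with probability at most $CN^{2d/m-dC'}\le N^{-3}$. Eventually this happens for no $t\le N$. At such times $\Delta\ge N^2/2$, so $\alpha_t\le\delta$. Apart from finitely many initial steps, the term containing $r_t$ contracts toward $\mu$. Induction now gives $|s_t|\le C\ell$.

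Put $\Phi(s)=\int_0^s\phi$. On $[N/4,N]$,
$$\Phi(s_{t+1})-\Phi(s_t)=g_t\phi(s_t)(\alpha_t-\delta)+O(\ell/N+T^{-2}).$$
Divide by $g_t$ and sum by parts. Since $|\Phi(s_t)|\le C\ell$ and $1/g_t$ is monotone, we obtain (3). ∎

### B.6 The Proof of Lemma 3.2

Put $V_t=\max\{U(X_t),v/2\}^{1-\theta}$. By (1), $V_{t+1}-V_t\le2v^{-\theta}\zeta_t$. If $U(X_t)>v$ and $U$ drops by at least $U(X_t)^\theta$, concavity shows that $V$ drops by at least $(1-\theta)/2$. On an interval $J$ starting at $i$, there are therefore at most $C(V_i+v^{-\theta}\sum_J\zeta_t)$ such drops. Lemmas A.2(b) and A.1 give
$$\sum_JA_t\mathbf 1\{U(X_t)>\max(v,e^{-s_t/\nu})\}\le C_1v^{-\theta}|J|+CU(X_i)^{1-\theta}+C_v\ell^2, \tag{15}$$
with $C_1$ independent of $v$. Fix $u_0$ as in the statement.

Let $R_J$ be the number of regular times in $J\subset[N/4,N]$. Combining (15) for $v=u_0$, (3) for $\phi=1$, and Lemma A.1, we find
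$$|J|\le C\big(R_J+T\ell+U(X_i)^{1-\theta}\big). \tag{16}$$

We next bound $R_J$ when $U(X_t)\ge T\ell$ throughout $J$. Consider
$$F(x,s)=\max\{-s-\nu\log U(x),\,-\nu\log4\},$$
and update $s$ first and $x$ second. Whenever $U(X_t)\le8e^{-s_t/\nu}$, Lemma A.2(a) gives $s_{t+1}-s_t\ge c/T$. At other times, the update of $s$ leaves $F$ at its minimum. So this update never increases $F$, and it decreases $F$ by at least $c/T$ at regular times.

The updates of $x$ change $F$ by at most the total variation of $\log U(X_t)$. By (1), that variation is at most $C\ell+2\sum_J\zeta_t/(T\ell)$. Since $|F|\le C\ell$, we obtain $R_J\le CT\ell+C|J|/\ell$. On these intervals, (16) thus holds without the term $R_J$.

Since $U\le CN$, these intervals have length $o(N)$. Hence $U(X_t)<T\ell$ at some time in $[N/4,N/2]$. Every later excursion above $T\ell$ starts below $T\ell+2\ell^2$, and therefore lasts at most $CT\ell$ steps. By (1) and Lemma A.1, $U(X_t)\le CT\ell$ on $[N/2,N]$. Substituting this into (16) and (15) proves (a) and (b). ∎

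### B.7 The Proof of Lemma 3.3

Let $\tilde P$ be the kernel that updates $x$ by $P_s$ and leaves $s$ unchanged. It preserves bounded continuous functions, by dominated convergence.

Let $f\ge0$ be continuous with compact support. Lemma A.1 and $s_{t+1}-s_t\to0$ give $\Gamma_J(f)-\Gamma_J(\tilde Pf)\to0$. By separability, this holds almost surely for all such $f$ at once. A vague limit $\Gamma$ therefore satisfies $\Gamma\tilde P\le\Gamma$. The two measures have the same finite mass, so they are equal.

After disintegration with respect to $s$, almost every conditional law is invariant for $P_s$. Irreducibility identifies it as $\pi$.

Suppose now that $s_t\ge b$ on the windows. Let $v\ge e^{-b/\nu}$ be an integer. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to one on $\{U\le v\}$. By Lemma A.2(c), $\chi A$ vanishes at infinity on $\mathbb R^d\times[b,\infty)$. Hence $\Gamma_J(\chi A)\to\Gamma(\chi A)$. By (4), $\limsup\Gamma_J((1-\chi)A)\le C_1v^{-\theta}$. Let $v\to\infty$, and use Lemma A.1 to replace $A_t$ by $\alpha_t$. ∎

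### B.8 The Proof of Lemma 3.4

Put $B_0=12/\nu$, $B=8B_0+1$ and $u=u(s_t)$. All expectations are conditional on $\mathscr F_t$. During the next $2n$ steps, $|s_{j+1}-s_j|\le C/T$, so $s_j-s_t=o(1)$. Outside an event of probability at most $N^{-3}$, these steps also satisfy $|W_j|\le\ell$ and $\zeta_j\le2\ell^2$.

Suppose first that $u\ge\ell^{B_0}$. Outside that event, a step from $\{U\le2u\}$ stays in $\{U\le3u\}$. By Lemma A.2(a), a step from $\{2u\le U\le3u\}$ cannot increase $U$. The level $v$ is thus never reached, and the claim follows.

Now suppose that $u<\ell^{B_0}$. Let $D=\{U\le8\ell^{B_0}\}$, and let $\tau$ be the first exit time from $D$ after $t$. Define $\mathcal L_s$ from $K_s$ as in Lemma A.3, and put
$$f=e^{U/2},\qquad h_s=(n^{-1}-\mathcal L_s)^{-1}f .$$
Lemmas A.2(d) and A.3 give
$$|\log(h_{s_{j+1}}/h_{s_j})|\le C\ell^{8B_0}/T\le1/n.$$
For $x\in D$, we also have
$$P_s(h_s\mathbf 1_D)(x)\le h_s(x)+\mathcal L_sh_s(x)=(1+1/n)h_s(x)-f(x).$$
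Writing $m_j=\mathbb E[h_{s_j}(X_j)\mathbf 1_{j<\tau}]$, we obtain $m_{j+1}\le e^{2/n}m_j-\mathbb E[f(X_j)\mathbf 1_{j<\tau}]$. Consequently
$$\sum_{t\le j<t+2n}\mathbb E[f(X_j)\mathbf 1_{j<\tau}]\le e^4h_{s_t}(X_t). \tag{17}$$

By Lemma A.2(a) and compactness, $A\ge c$ on $\{U\le u(s),\ s\le s^++1\}$. By (1), it follows that $\int_DK_{s_t}(X_t,y)\,dy\ge c/2$. Self-adjointness gives $\int_Dh_s\pi=n\int_Df\pi\le Cn$. The resolvent equation, Lemma A.2(c) and $e^{-s_t}\le u$ now imply
$$h_{s_t}(X_t)\le Cnu^de^u .$$

By (17), the expected number of visits to $\{U\ge v\}$ before $\tau$ is at most $Cnu^de^{u-v/2}\le Cne^{-v/8}$. An exit during the $2n$ steps requires either $\zeta_j>2\ell^2$ or an earlier visit to $\{U\ge6\ell^{B_0}\}$. By (17) again, its probability is at most $2N^{-3}$. This contributes at most $N^{-1}$ to the expected count. ∎

### B.9 The Proof of Lemma 3.5

We divide the depth $y$ into $k$ rungs of height $h=y/k$. Choose $k$ large and then $\eta>0$ small, so that
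$$1+k\big((1+\eta)^2e^{2h}-1\big)<q. \tag{18}$$

Suppose $(X_N,s_N)\in\mathcal C$, and put $\psi=(1+\eta)e^{2h}\log T$. Call step $t$ a *hop* if its proposal is accepted and $|\Psi(X_{t+1},s_t)-\psi|\le1$. Call it *quiet* if its proposal is rejected and $\alpha_t\le\delta/2$. Consider the following sequence of stages.

1. Step $N$ is a hop.
2. All steps are quiet until $s$ is at least $h$ below the value at which the last hop was made.
3. At most $T/\ell$ further quiet steps are followed by a hop.

Stages 2 and 3 alternate until Stage 2 has been completed $k$ times. At that point $s\le s_N-y$.

Along this sequence, $s$ stays in a fixed compact set. Each quiet step lowers it by an amount between $c/T$ and $C/T$, so Stage 2 takes $O(T)$ steps. After the first hop,
$$\Psi(X_t,s_t)\ge(\psi-1)e^{-2h-o(1)}\ge(1+\eta/2)\log T .$$
The state therefore stays outside $\mathcal C$, and Lemma A.4(a) gives $A_t\le T^{-1-\eta/4}$. A step fails to be quiet with probability at most $(1+2/\delta)A_t$. Each Stage 2 thus succeeds with probability $1-o(1)$.

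In Stages 1 and 3 we have $\Psi(X_t,s_t)\le\psi$. By Lemma A.4(b), each of their steps is a hop with probability at least $e^{-(1+\eta)\psi}$. Hence Stage 3 succeeds with probability at least $(T/2\ell)e^{-(1+\eta)\psi}$. For large $N$, the whole sequence has probability at least
$$\tfrac12(T/2\ell)^{k-1}e^{-k(1+\eta)\psi}\ge g_N^q,$$
by (18).

Whether this sequence occurs is determined by the time of the next visit to $\mathcal C$. Lévy's conditional Borel–Cantelli lemma, applied along the successive visits to $\mathcal C$, completes the proof. ∎
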